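# A Short Proof of the Learning Rates for Quantile Regression with $\ell_1$-regularization and Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Huang, Tian and Suykens proved learning rates for $\ell_1$-regularized quantile regression with Gaussian kernels and unbounded outputs. We give a short, self-contained proof of one inequality that implies both of their main theorems. The optimality condition of the algorithm compares the estimator directly with a Fourier truncation of the target function, so no auxiliary estimator or reproducing kernel Hilbert space is needed. The probabilistic part consists of two applications of Markov's inequality. The argument also gives the faster of the two known rates on every compact input space, with a logarithmic factor in place of $m^\epsilon$.

**Key words and phrases.** Learning theory, Quantile regression, $\ell_1$-regularization, Gaussian kernels, Optimality conditions, Unbounded sampling

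**AMS Subject Classification Numbers:** 68T05, 62J02

## 1 Introduction

This paper concerns the estimation of a conditional quantile by a sparse combination of Gaussians. Let $X\subset\mathbb R^n$ be compact, let $Y\subset\mathbb R$, and let $\rho$ be a Borel probability measure on $X\times Y$ with marginal $\rho_X$ and conditional distributions $\rho(\cdot|x)$. Fix $\tau\in(0,1)$. The *conditional $\tau$-quantile function* $f_\rho$ is defined by

$$\rho\big((-\infty,f_\rho(x)]\,|\,x\big)\ge\tau,\qquad \rho\big([f_\rho(x),\infty)\,|\,x\big)\ge1-\tau. \tag{1.1}$$

As in [9], we assume that (1.1) determines $f_\rho(x)$ uniquely and that, for some $M_\tau\ge1$,

$$|f_\rho|\le M_\tau\qquad \rho_X\text{-almost everywhere}. \tag{1.2}$$

The data $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ are independent draws from $\rho$.

The *pinball loss* $L_\tau(u)=\max\{(1-\tau)u,-\tau u\}$ is nonnegative, convex and $1$-Lipschitz. Its generalization error and empirical error are

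$$\mathcal E(f)=\int L_\tau(f(x)-y)\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mL_\tau(f(x_i)-y_i).$$

Let $K^\sigma(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}$ and $\lambda>0$. The algorithm under study is

$$\hat f_{\mathbf z}=\sum_{i=1}^m\hat w_iK^\sigma(\cdot,x_i),\qquad \hat w\in\arg\min_{w\in\mathbb R^m}\Big\{\mathcal E_{\mathbf z}\Big(\sum_{i=1}^mw_iK^\sigma(\cdot,x_i)\Big)+\lambda\|w\|_1\Big\}. \tag{1.3}$$

A minimizer exists by coercivity, and our results hold for all minimizers simultaneously. The outputs may be unbounded, subject to the moment condition

$$\int_Y|y|^\ell\,d\rho(y|x)\le c\,\ell!\,M^\ell\qquad\text{for all }\ell\in\mathbb N,\ x\in X, \tag{1.4}$$

where $c>0$ and $M\ge1$.

For quantile regression penalized by the squared norm of the Gaussian reproducing kernel Hilbert space (RKHS), rates were obtained in [15, 3]. Coefficient regularization has been studied for the $\varepsilon$-insensitive loss in [11], for least squares with Gaussian kernels and bounded outputs in [7], and for quantile regression in constrained form in [17]. The rates for (1.3) under (1.4) are due to Shi, Huang, Tian and Suykens [9], and theirs is the only earlier proof we know.

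The difficulty is that the centers in (1.3) are the sample points. The usual response is to construct a good competitor with those centers. In [9] this is done by the stepping stone method of Wu and Zhou [14]: the competitor solves a second, RKHS-regularized problem, and its coefficients are estimated through the dual quadratic program.

We do not construct such a competitor. Let $\mathbb K=(K^\sigma(x_i,x_j))_{i,j}$. The familiar optimality condition for $\ell_1$-penalized quantile regression (see, e.g., [6]) supplies a subgradient vector $v$ of the empirical error with $\|v\|_1\le1$ and $\|\mathbb Kv\|_\infty\le\lambda$. Because the centers are the sample points, the two vectors can be paired, and

$$v^T\mathbb Kv\le\lambda .$$

Thus $v$ is almost orthogonal to every band-limited function of moderate norm, and $\hat f_{\mathbf z}$ competes with such functions directly. We have not seen the optimality condition used in this way in earlier analyses.

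Section 2 states the results and compares the two proofs. Section 3 derives the error decomposition, and Section 4 bounds its two random terms and proves the theorems. Section 5 mentions further questions. Two known auxiliary facts are proved in the Appendix.

## 2 Main Results

We use the projection operator of [1] and the noise condition of [10], in the forms given in [9].

**Definition 1.** *For $B>0$, let $\pi_B(u)=\max\{-B,\min\{u,B\}\}$, and let $\pi_B(f)=\pi_B\circ f$ for a function $f$.*

**Definition 2.** *Let $p\in(0,\infty]$ and $q\in[1,\infty)$. We say that $\rho$ has a $\tau$-quantile of $p$-average type $q$ if, for $\rho_X$-almost every $x$, there are $a_x\in(0,1]$ and $b_x>0$ with*

$$\min\Big\{\rho\big((f_\rho(x)-u,f_\rho(x))\,|\,x\big),\ \rho\big((f_\rho(x),f_\rho(x)+u)\,|\,x\big)\Big\}\ge b_xu^{q-1},\qquad 0<u\le a_x, \tag{2.1}$$

*and $\gamma(x):=(b_xa_x^{q-1})^{-1}$ belongs to $L^p_{\rho_X}$.*

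With $p/(p+1)$ read as $1$ when $p=\infty$, put

$$r=\frac{pq}{p+1},\qquad \theta=\min\Big\{\frac2q,\frac p{p+1}\Big\}\in(0,1].$$

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $X,\rho,\tau$ and the quantities in the assumptions, and never on $m,\sigma,\lambda$ or $\delta$.

**Theorem 1.** *Let $\rho$ satisfy (1.2) and (1.4) and have a $\tau$-quantile of $p$-average type $q$. Suppose that $\rho_X$ has a density $h\in L^2(X)$ and that $f_\rho$ is the restriction to $X$ of some $\tilde f\in H^s(\mathbb R^n)$ with $s>0$. Then for all $m\in\mathbb N$, $m^{-1/n}\le\sigma\le1$, $0<\lambda\le1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|\pi_{M_\tau}(\hat f_{\mathbf z})-f_\rho\|_{L^r_{\rho_X}}^q\le C\log\frac5\delta\,\Big(\log\frac{em}\lambda\Big)^{n+q+1}\Big\{(m\sigma^n)^{-\frac1{2-\theta}}+\sqrt{\lambda\sigma^{-n}}+\sigma^s\Big\}. \tag{2.2}$$

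Polynomial choices of the parameters give the following rates.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\sigma=m^{-\alpha}$ and $\lambda=m^{-\beta}$, where $0<\alpha<1/n$ and $\beta>(n+s)\alpha$. Put*

$$\Theta'=\min\Big\{\frac{1-n\alpha}{2-\theta},\ \beta-(n+s)\alpha,\ \alpha s\Big\}.$$

*For every $\epsilon>0$ there is a constant $C_{\epsilon,\beta}$, independent of $m$ and $\delta\in(0,1)$, such that with confidence $1-\delta$,*

$$\|\pi_{M_\tau}(\hat f_{\mathbf z})-f_\rho\|_{L^r_{\rho_X}}\le C_{\epsilon,\beta}\Big(\log\frac5\delta\Big)^{1/q}m^{\epsilon-\Theta'/q}. \tag{2.3}$$

This contains both main theorems of [9]. Their Theorem 1 is (2.3) for $0<\alpha<\frac1{2(n+1)}$, with $\Theta'$ replaced by

$$\Theta=\min\Big\{\frac{1-2(n+1)\alpha}{2-\theta},\ \beta-(n+s)\alpha,\ \alpha s\Big\}\le\Theta'.$$

Their Theorem 2 is (2.3) for $X$ contained in the unit ball. Both also assume $\tilde f\in L^\infty(\mathbb R^n)$, which we do not need.

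**Remark 1.** These gains are by-products, and our purpose is the simpler argument. Besides the auxiliary estimator and its dual program, the analysis in [9] imports an approximation theorem from [16], two covering number bounds and three probability inequalities, including an empirical process theorem from [13]. It combines five exceptional events and proves the two theorems separately. The proof below has two exceptional events and covers both theorems at once. It assumes no result from learning theory, only textbook analysis such as the subdifferential sum rule, Plancherel's theorem and Cauchy's estimates.

## 3 Framework of Convergence Analysis

The assumptions of Theorem 1 are in force from now on. Denote the excess errors by

$$\mathcal R(f)=\mathcal E(f)-\mathcal E(f_\rho),\qquad \mathcal R_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho).$$

The noise condition enters only through the self-calibration and variance inequalities of Steinwart and Christmann [10]. The following normalized form is proved in the Appendix.

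**Proposition 1.** *Let $\kappa=\max\{1,q\|\gamma\|_{L^p_{\rho_X}}\}$ and $B\ge M_\tau$. For measurable $g:X\to[-B,B]$, put*

$$\xi_g(x,y)=\frac{L_\tau(g(x)-y)-L_\tau(f_\rho(x)-y)}{2B},$$

*so that $\mathbb E\xi_g=\mathcal R(g)/(2B)$. Then $|\xi_g|\le1$ almost surely, and*

$$\Big\|\frac{g-f_\rho}{2B}\Big\|^q_{L^r_{\rho_X}}\le\kappa\,\mathbb E\xi_g,\qquad \mathbb E\xi_g^2\le\kappa\,(\mathbb E\xi_g)^\theta. \tag{3.1}$$

It therefore suffices to bound $\mathcal R(\pi_B(\hat f_{\mathbf z}))$. The next lemma replaces the stepping stone.

**Lemma 1.** *For every solution of (1.3) there is $v\in\mathbb R^m$ such that $v^T\mathbb Kv\le\lambda$ and, for every function $g:X\to\mathbb R$,*

$$\mathcal E_{\mathbf z}(\hat f_{\mathbf z})+\lambda\|\hat w\|_1\le\mathcal E_{\mathbf z}(g)-\sum_{i=1}^mv_ig(x_i). \tag{3.2}$$

*Proof.* For finite convex functions $\phi,\psi$ on $\mathbb R^m$ one has $\partial(\phi\circ\mathbb K+\psi)(w)=\mathbb K^T\partial\phi(\mathbb Kw)+\partial\psi(w)$ [8, Theorems 23.8 and 23.9]. Zero is a subgradient of the objective in (1.3) at $\hat w$, and $\mathbb K$ is symmetric. Hence there is $v$ with

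$$mv_i\in\partial L_\tau(\hat f_{\mathbf z}(x_i)-y_i)\quad(1\le i\le m),\qquad -\mathbb Kv\in\lambda\,\partial\|\cdot\|_1(\hat w).$$

The first relation gives $\|v\|_1\le1$. The second says that $\|\mathbb Kv\|_\infty\le\lambda$ and $-\hat w^T\mathbb Kv=\lambda\|\hat w\|_1$. Thus $v^T\mathbb Kv\le\|v\|_1\|\mathbb Kv\|_\infty\le\lambda$. Since $\hat f_{\mathbf z}(x_i)=(\mathbb K\hat w)_i$, the subgradient inequality for $L_\tau$ gives

$$\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(\hat f_{\mathbf z})\ge\sum_{i=1}^mv_i\big(g(x_i)-\hat f_{\mathbf z}(x_i)\big)=\sum_{i=1}^mv_ig(x_i)+\lambda\|\hat w\|_1.\qquad\square$$

We take for $g$ the low-frequency part of $\tilde f$. Let $F$ be the unitary Fourier transform of $\tilde f$, so that $\|\tilde f\|_{H^s}^2=\int(1+\|\omega\|^2)^s|F|^2\,d\omega$, and define the real-valued continuous function

$$f_\sigma(x)=(2\pi)^{-n/2}\int_{\|\omega\|\le1/\sigma}F(\omega)\,e^{\mathrm i\omega\cdot x}\,d\omega.$$

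Band-limited approximants for Gaussian kernels appear, with a smooth cutoff, in [12, Lemma 4.3]. The sharp cutoff is enough here, because we will not need $f_\sigma$ to be bounded uniformly in $\sigma$.

**Lemma 2.** *We have $\|f_\sigma-f_\rho\|_{L^1_{\rho_X}}\le C\sigma^s$. Moreover, for any finite family of points $x_j\in\mathbb R^n$ and real numbers $v_j$,*

$$\Big|\sum_jv_jf_\sigma(x_j)\Big|^2\le\sigma^{-n}\|\tilde f\|_{L^2}^2\sum_{j,k}v_jv_kK^\sigma(x_j,x_k). \tag{3.3}$$

*In particular, $\|f_\sigma\|_\infty\le\sigma^{-n/2}\|\tilde f\|_{L^2}$.*

*Proof.* By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|f_\sigma-f_\rho\|_{L^1_{\rho_X}}\le\|h\|_{L^2}\Big(\int_{\|\omega\|>1/\sigma}|F|^2\,d\omega\Big)^{1/2}\le\|h\|_{L^2}\|\tilde f\|_{H^s}\,\sigma^s.$$

Let $\varphi(\omega)=\sum_jv_je^{\mathrm i\omega\cdot x_j}$. The Cauchy–Schwarz inequality bounds the left side of (3.3) by $(2\pi)^{-n}\|\tilde f\|_{L^2}^2\int_{\|\omega\|\le1/\sigma}|\varphi|^2\,d\omega$. The formula for the Fourier transform of a Gaussian gives

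$$\int_{\|\omega\|\le1/\sigma}|\varphi|^2\,d\omega\le\sqrt e\int_{\mathbb R^n}|\varphi|^2e^{-\sigma^2\|\omega\|^2/2}\,d\omega=\sqrt e\,(2\pi)^{n/2}\sigma^{-n}\sum_{j,k}v_jv_kK^\sigma(x_j,x_k).$$

Since $e\le(2\pi)^n$, this proves (3.3). The last assertion is the case of a single point. $\square$

The two lemmas yield the error decomposition. Write $u_+=\max\{u,0\}$.

**Proposition 2.** *For every $B>0$,*

$$\mathcal R(\pi_B(\hat f_{\mathbf z}))\le\mathscr S_1+2\mathscr S_2+2\|\tilde f\|_{L^2}\sqrt{\lambda\sigma^{-n}},\qquad \lambda\|\hat w\|_1\le B+\mathscr S_2, \tag{3.4}$$

*where*

$$\mathscr S_1=\mathcal R(\pi_B(\hat f_{\mathbf z}))-2\mathcal R_{\mathbf z}(\pi_B(\hat f_{\mathbf z})),\qquad \mathscr S_2=\frac1m\sum_{i=1}^m\Big\{|f_\sigma(x_i)-f_\rho(x_i)|+(|y_i|-B)_+\Big\}.$$

*Proof.* For all real $u$ and $y$,

$$L_\tau(\pi_B(u)-y)\le L_\tau(u-y)+(|y|-B)_+. \tag{3.5}$$

This is trivial for $|u|\le B$. For $u>B$, the left side is $L_\tau(B-y)$, which is at most $L_\tau(u-y)$ if $y\le B$ and at most $y-B$ if $y>B$. The case $u<-B$ is symmetric.

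Lemma 1 with $g=f_\sigma$, together with (3.3), gives

$$\mathcal E_{\mathbf z}(\hat f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_\sigma)+\|\tilde f\|_{L^2}\sqrt{\lambda\sigma^{-n}}.$$

By (3.5) and the Lipschitz property of $L_\tau$, it follows that $\mathcal R_{\mathbf z}(\pi_B(\hat f_{\mathbf z}))\le\mathscr S_2+\|\tilde f\|_{L^2}\sqrt{\lambda\sigma^{-n}}$, which is the first claim. For the second, compare $\hat w$ with $w=0$ in (1.3) to get $\lambda\|\hat w\|_1\le\frac1m\sum_i|y_i|\le B+\mathscr S_2$. $\square$

## 4 Concentration Estimates

Following [9], we let the projection level grow with the sample size. Logarithmic growth suffices. For $m,\sigma,\delta$ as in Theorem 1, set

$$t=\log\frac5\delta,\qquad B=M_\tau+2M\log m,\qquad \Delta=(m\sigma^n)^{-\frac1{2-\theta}}.$$

Then $t\ge1$ and

$$\frac1m\le\frac1{m\sigma^n}\le\Delta\le1. \tag{4.1}$$

### 4.1 Bounding $\mathscr S_2$

One exponential moment handles both the approximation error and the large outputs. Through (3.4), it also controls the coefficients $\hat w$.

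**Proposition 3.** *With probability at least $1-e^{-t}$, we have $\mathscr S_2\le C(\sigma^s+t\Delta)$.*

*Proof.* Expanding the exponential and using (1.4) gives $\mathbb Ee^{|y|/(2M)}\le1+c$. Put

$$A=2M+M_\tau+\sigma^{-n/2}\|\tilde f\|_{L^2},\qquad U=\frac{|f_\sigma(x)-f_\rho(x)|}A,\qquad V=\frac{(|y|-B)_+}A.$$

Lemma 2 gives $0\le U\le1$ almost surely, so $e^U\le1+2U\le3$. Since $A\ge2M$ and $B\ge2M\log m$, we also have $e^V\le1+e^{|y|/(2M)}/m$. Therefore

$$\mathbb Ee^{U+V}\le1+2\,\mathbb EU+\frac{3(1+c)}m.$$

By independence, $\mathbb Ee^{m\mathscr S_2/A}\le\exp\{2m\,\mathbb EU+3(1+c)\}$. By Markov's inequality, with probability at least $1-e^{-t}$,

$$\mathscr S_2\le2\|f_\sigma-f_\rho\|_{L^1_{\rho_X}}+\frac Am\big(3(1+c)+t\big).$$

The first term is at most $C\sigma^s$ by Lemma 2, and $A/m\le C/(m\sigma^n)\le C\Delta$ by (4.1). $\square$

### 4.2 Bounding $\mathscr S_1$

For $R\ge1$, let $\mathscr F_R$ be the set of all finite sums $\sum_jw_jK^\sigma(\cdot,u_j)$ with $u_j\in X$ and $\sum_j|w_j|\le R$. This set does not depend on the sample. The next lemma is a version of the entropy bound of van der Vaart and van Zanten [12, Lemma 4.5], whose method goes back to Kolmogorov and Tikhomirov [5]. It is proved in the Appendix. Here and in Proposition 4, $C$ is also independent of $R$.

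**Lemma 3.** *There is a finite set $\mathscr G$ of measurable functions on $X$, with*

$$\log|\mathscr G|\le C\sigma^{-n}\big(\log(eRm)\big)^{n+1},$$

*such that every $f\in\mathscr F_R$ satisfies $\sup_X|f-g|\le1/m$ for some $g\in\mathscr G$.*

It remains to apply the usual computation behind Bernstein's inequality (see, e.g., [2]) to each member of $\mathscr G$.

**Proposition 4.** *Fix $R\ge1$. With probability at least $1-e^{-t}$, every $f\in\mathscr F_R$ satisfies*

$$\mathcal R(\pi_B(f))-2\mathcal R_{\mathbf z}(\pi_B(f))\le CB\Delta\Big\{\big(\log(eRm)\big)^{n+1}+t\Big\}. \tag{4.2}$$

*Proof.* Let $g\in\mathscr G$, $\xi=\xi_{\pi_B(g)}$ and $\eta=\Delta^{1-\theta}/(2\kappa)\le1$. By (3.1),

$$\eta\,\mathbb E\xi^2\le\tfrac12\Delta^{1-\theta}(\mathbb E\xi)^\theta\le\tfrac12(\Delta+\mathbb E\xi).$$

Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$\mathbb Ee^{-\eta\xi}\le1-\eta\,\mathbb E\xi+\eta^2\,\mathbb E\xi^2\le\exp\Big\{-\frac\eta2(\mathbb E\xi-\Delta)\Big\}.$$

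By independence, the random variable

$$Z_g=\exp\Big\{\frac{m\eta}2\Big(\mathbb E\xi-\Delta-\frac2m\sum_{i=1}^m\xi(x_i,y_i)\Big)\Big\}$$

has mean at most $1$. Markov's inequality gives $\sum_{g\in\mathscr G}Z_g\le|\mathscr G|e^t$ with probability at least $1-e^{-t}$. Note that $2/(m\eta)=4\kappa\sigma^n\Delta$. Taking logarithms, we find on this event that every $g\in\mathscr G$ satisfies

$$\frac{\mathcal R(\pi_B(g))-2\mathcal R_{\mathbf z}(\pi_B(g))}{2B}\le\Delta+4\kappa\sigma^n\Delta\,\big(\log|\mathscr G|+t\big).$$

Both $\pi_B$ and $L_\tau$ are $1$-Lipschitz. Replacing $g$ by a function within uniform distance $1/m$ therefore changes the numerator by at most $3/m\le3\Delta$. Lemma 3 now gives (4.2). $\square$

### 4.3 Proofs of main results

*Proof of Theorem 1.* The left side of (2.2) never exceeds $(2M_\tau)^q$, so we may assume $t\Delta\le1$. On the event of Proposition 3 we then have $\mathscr S_2\le C_0$ for a constant $C_0$. By (3.4), on that event $\hat f_{\mathbf z}\in\mathscr F_R$ for the deterministic radius $R=(B+C_0)/\lambda\ge1$.

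Put $\Lambda=\log(em/\lambda)\ge1$, so that $B\le C\Lambda$ and $\log(eRm)\le C\Lambda$. The events of Propositions 3 and 4 hold together with probability at least $1-2e^{-t}\ge1-\delta$. On their intersection, (4.2) bounds $\mathscr S_1$, and (3.4) yields

$$\mathcal R(\pi_B(\hat f_{\mathbf z}))\le Ct\Lambda^{n+2}\Big\{\Delta+\sqrt{\lambda\sigma^{-n}}+\sigma^s\Big\}.$$

Finally, $|f_\rho|\le M_\tau\le B$ and (3.1) give

$$\|\pi_{M_\tau}(\hat f_{\mathbf z})-f_\rho\|^q_{L^r_{\rho_X}}\le\|\pi_B(\hat f_{\mathbf z})-f_\rho\|^q_{L^r_{\rho_X}}\le\kappa(2B)^{q-1}\,\mathcal R(\pi_B(\hat f_{\mathbf z})).$$

Since $B\le C\Lambda$, this proves (2.2). $\square$

*Proof of Theorem 2.* The parameters lie in the range of Theorem 1. The three terms in braces in (2.2) are $m^{-(1-n\alpha)/(2-\theta)}$, $m^{-(\beta-n\alpha)/2}$ and $m^{-\alpha s}$. Since $(\beta-n\alpha)/2$ is the average of $\beta-(n+s)\alpha$ and $\alpha s$, each term is at most $m^{-\Theta'}$. The factor $(1+(1+\beta)\log m)^{n+q+1}$ is bounded by a constant multiple of $m^{q\epsilon}$. Taking $q$-th roots gives (2.3). $\square$

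## 5 Conclusion

The learning rates of [9] follow from the optimality condition of (1.3), a Fourier truncation, a finite net and two exponential moments. Two directions seem worth pursuing.

- Lemma 1 holds, with the same proof, for any Mercer kernel $K$ and any convex $1$-Lipschitz loss. For $g$ in the RKHS of $K$, the Cauchy–Schwarz inequality bounds the last term of (3.2) by $\sqrt\lambda\,\|g\|_K$. This may shorten other analyses that use a stepping stone.

- The moment condition (1.4) serves only to bound $\mathbb Ee^{|y|/(2M)}$. Quantiles exist without any moments, so it is natural to ask whether the rates survive with no tail assumption.

## 6 Appendix

We prove Proposition 1 along the lines of [10], and Lemma 3 along the lines of [5, 12].

*Proof of Proposition 1.* Put $d=|g-f_\rho|/(2B)$. Then $|\xi_g|\le d\le1$ almost surely. Fix an $x$ at which (1.2) and (2.1) hold, and let $G(u)=\rho((-\infty,u]\,|\,x)$. The derivative of $u\mapsto L_\tau(u-y)$ is $\mathbf 1_{\{y\le u\}}-\tau$ for $u\ne y$. Fubini's theorem therefore gives

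$$\mathbb E(\xi_g|x)=\frac1{2B}\int_{f_\rho(x)}^{g(x)}\big(G(u)-\tau\big)\,du.$$

Let $0<u\le2B$. By (1.1) and (2.1), both $G(f_\rho(x)+u)-\tau$ and $\tau-G(f_\rho(x)-u)$ are at least $b_x\min\{u,a_x\}^{q-1}$. Also $\min\{u,a_x\}\ge a_xu/(2B)$, because $u$ and $a_x$ are both at most $2B$. Whatever the sign of $g(x)-f_\rho(x)$, we obtain

$$\mathbb E(\xi_g|x)\ge\frac{b_x}{2B}\int_0^{2Bd(x)}\Big(\frac{a_xu}{2B}\Big)^{q-1}du=\frac{d(x)^q}{q\,\gamma(x)}.$$

Since $q/r=1/p+1$, Hölder's inequality gives

$$\|d\|_{L^r_{\rho_X}}^q=\|d^q\|_{L^{r/q}_{\rho_X}}\le q\|\gamma\|_{L^p_{\rho_X}}\,\mathbb E\xi_g\le\kappa\,\mathbb E\xi_g.$$

Since $q\theta=\min\{2,r\}$ and $|\xi_g|\le d\le1$, Jensen's inequality gives

$$\mathbb E\xi_g^2\le\mathbb Ed^{q\theta}\le\|d\|_{L^r_{\rho_X}}^{q\theta}\le(\kappa\,\mathbb E\xi_g)^\theta\le\kappa\,(\mathbb E\xi_g)^\theta.\qquad\square$$

*Proof of Lemma 3.* Each $f\in\mathscr F_R$ extends to an entire function on $\mathbb C^n$ with $|f(\zeta)|\le R\exp\{\|\operatorname{Im}\zeta\|^2/(2\sigma^2)\}$. For $x_0\in\mathbb R^n$, Cauchy's estimates on the unit polydisc give an expansion with real coefficients,

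$$f(x_0+\sigma\zeta)=\sum_{\nu\in\mathbb N_0^n}T_\nu\zeta^\nu,\qquad |T_\nu|\le e^{n/2}R.$$

Partition $\mathbb R^n$ into half-open cubes of side $\sigma/2$. At most $C\sigma^{-n}$ of them meet $X$. On the cube with center $x_0$ we have $\|\zeta\|_\infty\le1/4$. Round each $T_\nu$ toward zero to a number $k_\nu2^{|\nu|-n}/m$ with $k_\nu\in\mathbb Z$, where $|\nu|=\nu_1+\dots+\nu_n$. On this cube, the sum of the series changes by at most

$$\sum_{\nu\in\mathbb N_0^n}\frac{2^{|\nu|-n}}m\,4^{-|\nu|}=\frac1m.$$

Let $\mathscr G$ be the set of functions on $X$ obtained from members of $\mathscr F_R$ by rounding on every cube.

To count them, put $Q=2^ne^{n/2}Rm$, so that $|k_\nu|\le2^{-|\nu|}Q$. Then $k_\nu=0$ unless $|\nu|\le\log_2Q$. There are at most $(1+\log_2Q)^n$ such indices, and each $k_\nu$ takes at most $2Q+1$ values. Hence

$$\log|\mathscr G|\le C\sigma^{-n}(1+\log_2Q)^n\log(2Q+1)\le C\sigma^{-n}\big(\log(eRm)\big)^{n+1}.\qquad\square$$

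## References

[1] D. R. Chen, Q. Wu, Y. Ying and D. X. Zhou, Support vector machine soft margin classifiers: error analysis. *Journal of Machine Learning Research*, 5:1143–1175, 2004.

[2] F. Cucker and D. X. Zhou, *Learning Theory: An Approximation Theory Viewpoint*. Cambridge University Press, 2007.

[3] M. Eberts and I. Steinwart, Optimal regression rates for SVMs using Gaussian kernels. *Electronic Journal of Statistics*, 7:1–42, 2013.

[4] M. Farooq and I. Steinwart, Learning rates for kernel-based expectile regression. *Machine Learning*, 108:203–227, 2019. (This paper already used the entropy bound of [12] to replace $m^\epsilon$ by a logarithmic factor, for an RKHS-regularized scheme.)

[5] A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, 17:277–364, 1961.

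[6] Y. Li and J. Zhu, $L_1$-norm quantile regression. *Journal of Computational and Graphical Statistics*, 17:163–185, 2008.

[7] S. Lin, J. Zeng, J. Fang and Z. Xu, Learning rates of $l^q$ coefficient regularization learning with Gaussian kernel. arXiv:1312.5465, 2013.

[8] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[9] L. Shi, X. Huang, Z. Tian and J. A. K. Suykens, Quantile regression with $\ell_1$-regularization and Gaussian kernels. *Advances in Computational Mathematics*, 40:517–551, 2014.

[10] I. Steinwart and A. Christmann, Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 17:211–225, 2011.

[11] H. Tong, D. R. Chen and F. Yang, Support vector machines regression with $l^1$-regularizer. *Journal of Approximation Theory*, 164:1331–1344, 2012.

[12] A. W. van der Vaart and J. H. van Zanten, Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37:2655–2675, 2009.

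[13] Q. Wu, Y. Ying and D. X. Zhou, Multi-kernel regularized classifiers. *Journal of Complexity*, 23:108–134, 2007.

[14] Q. Wu and D. X. Zhou, SVM soft margin classifiers: linear programming versus quadratic programming. *Neural Computation*, 17:1160–1187, 2005.

[15] D. H. Xiang, Conditional quantiles with varying Gaussians. *Advances in Computational Mathematics*, 38:723–735, 2013.

[16] D. H. Xiang and D. X. Zhou, Classification with Gaussians and convex loss. *Journal of Machine Learning Research*, 10:1447–1468, 2009.

[17] C. Zhang, Y. Liu and Y. Wu, On quantile regression in reproducing kernel Hilbert spaces with the data sparsity constraint. *Journal of Machine Learning Research*, 17(40):1–45, 2016.
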